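\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tf}{\tilde f}
\newcommand{\tg}{\tilde g}
\newcommand{\htau}{\hat\tau}
\newtheorem{Lm}{Lemma}[section]
\newtheorem{Th}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]

\title{Sharp Error Floor and Rate Exponents for the Non-Convex Gradient Method With Inexact Oracle on $\ell_p$-Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the gradient method with a non-Euclidean proximal setup can satisfy the necessary optimality condition of a non-convex problem on a high-dimensional $\ell_p$-ball, $1\le p<2$. Suppose that the gradient is $\nu$-H\"older and is known with error $\eta$, and put $\alpha=p\nu/(2-p+p\nu)<1$. With a standard prox-function, the Frank--Wolfe gap of the best iterate falls to $O(\eta^{\alpha})$, with an extra factor $\ln n$ in dimension $n$ if $p=1$. No prox-function with moderately bounded gradient gives a better exponent from the worst starting point, however long the method runs. This holds also with line search started from a sufficiently short step. For an exact oracle and steps that are fixed in advance and have at most the standard length, the best rate over all prox-functions is $N^{-\alpha\nu/(1+\nu)}$, up to logarithms. For Lipschitz gradient, the two answers are $\eta^{p/2}$ and $N^{-p/4}$. The conditional gradient method achieves $\eta$ and $N^{-1/2}$ on the same problems.
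\end{abstract}

\section*{Introduction}
We study the problem
\begin{equation}\label{eq:P}
\min_{x\in X}\{\psi(x):=f(x)+h(x)\},
\end{equation}
where $X$ is convex and compact, $h$ is convex and continuous, and $f$ is differentiable and possibly non-convex. The violation of the necessary optimality condition at $x$ is the \emph{Frank--Wolfe gap}
\[
G(x)=\max_{u\in X}\{\la\nabla f(x),x-u\ra+h(x)-h(u)\}.
\]

Building on \cite{DGN,GLZ,Nes}, Dvurechensky \cite{D} proposed an adaptive gradient method for \eqref{eq:P} that works with an inexact oracle and an arbitrary prox-function $d$. His convergence theorem bounds the generalized gradient mapping, a quantity that itself depends on $d$. At the end of \cite{D}, this bound is turned into a bound on $G$ under the extra assumption that $d$ has Lipschitz gradient. The usual prox-functions for the $\ell_p$-norms, $p<2$, violate this assumption. We ask what remains true without it, and whether a better choice of $d$ can recover the Euclidean bounds.

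Later analyses use Bregman measures of stationarity. In \cite{ZH}, such a measure is related to the usual one, again for smooth $d$. The results of \cite{FH} allow non-smooth $d$. For Lipschitz $\nabla f$ and the $\ell_p$-setup, converting a Bregman bound for a single step into a bound on $G$ gives the rate $N^{-(1-1/p)}$, which degenerates as $p\to1$. On the negative side, it is shown in \cite{CLS} that the iterates can stall near non-stationary boundary points when $d'$ blows up at the boundary. Lower bounds and non-convergence for the related method ``follow the regularized leader'' are proved in \cite{A1,A2}. Our examples keep the iterates far from the boundary and apply also when $d'$ is bounded. They contrast with online convex optimization, where a suitable prox-function makes mirror descent nearly optimal \cite{SST}, and with the conditional gradient method, which has rate $N^{-1/2}$ for $G$ in every norm \cite{LJ}.

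Let $\nabla f$ be $\nu$-H\"older, $0<\nu\le1$, let $\eta$ be the gradient error, and put
\begin{equation}\label{eq:alpha}
\alpha=\frac{p\nu}{2-p+p\nu}.
\end{equation}
We obtain three results.
\begin{enumerate}
\item Under a condition on $d$ that the standard $\ell_p$-setups satisfy, some iterate has $G=O(\eta^\alpha)$, with an extra factor $\ln n$ for $p=1$. With an exact oracle, the rate is $N^{-\alpha\nu/(1+\nu)}$ (Theorem~\ref{Th:up}).
\item For \emph{every} prox-function on a high-dimensional $\ell_p$-ball, $1\le p<2$, and all small $\eta$, the errors can keep $G\ge c\,\Omega^{-2}\eta^\alpha$ forever (Theorem~\ref{Th:floor}). Here $\Omega$ measures the size of $d'$ on the ball of radius $1/2$. The result covers the line search of \cite{D} if its first trial step has at most the standard length.
\item For every such prox-function, an exact oracle, and any steps fixed in advance and of at most the standard length, the rate $N^{-\alpha\nu/(1+\nu)}$ cannot be improved by more than a power of $\Omega\ln N$ (Theorem~\ref{Th:rate}). Taking $\Omega$ large does not improve the exponent (Corollary~\ref{Cor}).
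\end{enumerate}
As in \cite{D}, the worst case includes the choice of the starting point. The lower bounds concern this family of methods, not all first-order methods.

Section~\ref{S:setup} describes the oracle and the proximal setups. Section~\ref{S:up} recalls the method and proves the upper bound. Section~\ref{S:low} contains the lower bounds.

\textbf{Notation.} We write $\|\cdot\|$ for the norm of the problem, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean norm. The exponent $q$ is conjugate to $p\in[1,2]$, so that $\|v\|_q\le|v|\le\|v\|_p$. The unit ball of $\ell_p^n$ is $B_p^n$, the coordinate vectors are $e_i$, and $\mathbf 1_I=\sum_{i\in I}e_i$.

\section{Inexact Oracle and Proximal Setups}\label{S:setup}
After rescaling, we assume that $X$ has diameter at most $2$ and
\begin{equation}\label{eq:hold}
\|\nabla f(x)-\nabla f(x')\|_*\le\|x-x'\|^\nu,\qquad x,x'\in X.
\end{equation}
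With an error level $\delta\in(0,1]$ we associate the numbers
\[
\eta=\delta^{\frac{\nu}{1+\nu}},\qquad M_\delta=\delta^{-\frac{1-\nu}{1+\nu}}=\eta^{-\frac{1-\nu}{\nu}}.
\]
We call $1/M_\delta$ the \emph{standard step length}. For $\nu=1$ it equals $1$.

\begin{Def}
A \emph{$\delta$-oracle} answers each call at $x\in X$ with some $\tf(x)$, $\tg(x)$ such that $|\tf(x)-f(x)|\le\delta/2$ and $\|\tg(x)-\nabla f(x)\|_*\le\eta$. The errors may vary from call to call.
\end{Def}
This is the type of inexactness considered in \cite[Sections 1.1 and 1.2]{D}. Applying the inequality $t+t^{1+\nu}/(1+\nu)\le1+t^2$ with $t=\delta^{-1/(1+\nu)}\|w-x\|$, we get
\begin{equation}\label{eq:model}
f(w)\le f(x)+\la\tg(x),w-x\ra+M_\delta\|w-x\|^2+\delta,\qquad x,w\in X.
\end{equation}

A \emph{prox-function} $d$ is continuous and $1$-strongly convex on $X$, and has a continuous selection of subgradients $d'$ on the set $X^0$ where subgradients exist. We put
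\[
V[x](u)=d(u)-d(x)-\la d'(x),u-x\ra,\qquad S(x,u)=\la d'(u)-d'(x),u-x\ra\ge\|u-x\|^2.
\]
\begin{Def}
A prox-function is \emph{$(p,H)$-regular} if, for all $l\ge1$ and $x_0,\dots,x_l\in X^0$,
\begin{equation}\label{eq:reg}
\|d'(x_l)-d'(x_0)\|_*\le H\Big(\sum_{k=0}^{l-1}\sqrt{S(x_k,x_{k+1})}\Big)^{2/q}.
\end{equation}
For $p=1$, the right-hand side is $H$.
\end{Def}
If $d'$ is $H$-Lipschitz, then $d$ is $(2,H)$-regular. We need two non-smooth examples.

\subsection{The $\ell_p$-Setup}
Let $1<p\le2$, $X\subseteq B_p^n$ and $d_p(x)=\|x\|_p^p/(p(p-1))$. By H\"older's inequality, $\sum_i|x_i|^{p-2}v_i^2\ge\|v\|_p^2$ for $x\in B_p^n$, so $d_p$ is a prox-function for $\|\cdot\|_p$. Consider the Mazur map $m(x)_i=\operatorname{sign}(x_i)|x_i|^{p/2}$. The Cauchy--Schwarz inequality for $\int|t|^{p/2-1}dt$ gives $|m(x)-m(u)|^2\le S(x,u)$. Since $2/q\le1$ and $(p-1)d_p'(x)_i=\operatorname{sign}(x_i)|m(x)_i|^{2/q}$, we also have
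\[
\|d_p'(x)-d_p'(u)\|_q\le\tfrac{2}{p-1}|m(x)-m(u)|^{2/q}.
\]
By the triangle inequality, $d_p$ is $(p,2/(p-1))$-regular.

\subsection{The $\ell_1$-Setup}
Let $X\subseteq B_1^n$, $n\ge3$, and $p'=1+1/\ln n$. Since $\|v\|_1\le e\|v\|_{p'}$, the function $d=e^2d_{p'}$ is a prox-function for $\|\cdot\|_1$. It satisfies $\|d'\|_\infty\le e^2\ln n$, so it is $(1,2e^2\ln n)$-regular.

\section{Upper Bound for the Gradient Method}\label{S:up}
A \emph{trial} at $x_k$ with parameter $M>0$ calls the oracle and finds $w\in X^0$ such that
\begin{equation}\label{eq:prox}
\la\tg(x_k)+M(d'(w)-d'(x_k)),u-w\ra+h(u)-h(w)\ge-\delta,\qquad u\in X.
\end{equation}
The trial \emph{succeeds} if
\begin{equation}\label{eq:test}
\tf(w)\le\tf(x_k)+\la\tg(x_k),w-x_k\ra+\frac M2\|w-x_k\|^2+\delta',
\end{equation}
where the tolerance $\delta'$ is any number in $[2\delta,4\delta]$. We consider two versions of the method.
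\begin{itemize}
\item \emph{Line search.} Given $L_0>0$, at iteration $k$ try $M=L_k,2L_k,4L_k,\dots$ until a trial succeeds. Set $M_k=M$, $x_{k+1}=w$, $L_{k+1}=M_k/2$.
\item \emph{Fixed steps.} The numbers $M_k$ are chosen in advance, and $x_{k+1}$ is the trial point for $M=M_k$.
\end{itemize}
The first version is Algorithm~1 of \cite{D} without its stopping rule. There $\delta'=2\delta_u+\varepsilon/(10M)$, which lies in our range if $\delta_u=\delta$ and the controlled error $\varepsilon/(20M)$ is at most $\delta$.

By \eqref{eq:model}, every trial with $M\ge2M_\delta$ succeeds. Hence the line search keeps $M_k\le4M_\delta$ if $L_0\le4M_\delta$.

\begin{Th}\label{Th:up}
Let \eqref{eq:hold} hold, let $d$ be $(p,H)$-regular, and let $\psi(x_0)-\min_X\psi\le\Delta$, where $\Delta\ge1$. Run the method with a $\delta$-oracle, using either line search with $L_0\le4M_\delta$ or fixed steps $M_k=2M_\delta$. Then, for $N\ge\Delta/\delta$,
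\[
\min_{k<N}G(x_k)\le(70+48H)\,\eta^\alpha .
\]
\end{Th}
\begin{proof}
Let $\tg_k$ be the answer used in the step to $x_{k+1}$. Put $\gamma_k=1/M_k$, $S_k=S(x_k,x_{k+1})$ and
\[
E_k=\la\tg_k,x_k-x_{k+1}\ra+h(x_k)-h(x_{k+1})+\delta .
\]
Inequality \eqref{eq:prox} with $u=x_k$ gives $E_k\ge M_kS_k\ge0$. By \eqref{eq:test},
\[
\psi(x_k)-\psi(x_{k+1})\ge E_k-\tfrac12M_kS_k-6\delta\ge\tfrac12E_k-6\delta .
\]
Hence $\sum_{k<N}E_k\le14N\delta$.

Put $\varsigma=\delta^{1/(1+\nu)}$, $r=\varsigma^\alpha$ and $T=\lceil r/\varsigma\rceil$. Then $T\le N$, $T\le2r/\varsigma$, and
\[
\delta/M_\delta=\varsigma^2,\qquad M_\delta\varsigma=\eta,\qquad \eta\,r^{1-2/p}=r^\nu=\eta^\alpha .
\]
There are at least $N/(2T)$ disjoint groups of $T$ consecutive iterations. In one of them, starting at $j$ say, the $E_k$ sum to at most $E:=28T\delta\le56\eta$. Let $l$ be the first index with $\Gamma:=\sum_{k=j}^{l-1}\gamma_k\ge\Gamma_0:=T/(4M_\delta)$. Then $l\le j+T$. Since $S_k\le\gamma_kE_k$, the Cauchy--Schwarz inequality and \eqref{eq:reg} give
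\begin{gather*}
\|x_k-x_j\|\le\sqrt{E\Gamma_0}\le6r,\qquad j\le k<l,\\
\frac{\|d'(x_l)-d'(x_j)\|_*}{\Gamma}\le\frac{H(E\Gamma)^{1/q}}{\Gamma}\le\frac{H(E\Gamma_0)^{1/q}}{\Gamma_0}\le24H\eta\,r^{1-2/p}=24H\eta^\alpha .
\end{gather*}

Let $u$ attain the maximum in $G(x_j)$. For $j\le k<l$, it attains the maximum in $G(x_k)$ up to an error $2\|x_k-x_j\|^\nu\le12\eta^\alpha$. Using \eqref{eq:prox} and the three-point identity, we obtain
\begin{align*}
G(x_k)&\le\la\tg_k,x_k-u\ra+h(x_k)-h(u)+2\eta+12\eta^\alpha\\
&\le E_k+M_k\big(V[x_k](u)-V[x_{k+1}](u)\big)+14\eta^\alpha .
\end{align*}
We average these inequalities with weights $\gamma_k/\Gamma$. The result follows because
\[
V[x_j](u)-V[x_l](u)=\la d'(x_l)-d'(x_j),u-x_j\ra-V[x_l](x_j)\le2\|d'(x_l)-d'(x_j)\|_* .\qedhere
\]
\end{proof}

With an exact oracle and $N\ge\Delta$, we may take $\delta=\Delta/N$. The rate is then $O(N^{-\alpha\nu/(1+\nu)})$. For $\nu=1$ the exponent is $p/4$, which exceeds $1-1/p$ for all $p<2$.

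For comparison, consider the conditional gradient step $x_{k+1}=x_k+\varsigma(u_k-x_k)$, where $u_k$ minimizes $\la\tg_k,\cdot\ra+h$ on $X$. It satisfies $\psi(x_{k+1})\le\psi(x_k)-\varsigma(G(x_k)-2\eta)+2\delta$. After the same number of iterations it therefore has $\min_kG(x_k)\le5\eta$.

\section{Lower Bounds for Arbitrary Proximal Setups}\label{S:low}
From now on, $1\le p<2$, $X=B_p^n$, $\|\cdot\|=\|\cdot\|_p$ and $h=0$. The prox-mapping is exact, that is, \eqref{eq:prox} holds with zero right-hand side. Let $\mathcal F$ be the class of functions that satisfy \eqref{eq:hold} and $|f|\le1/2$ on $X$. The letters $C,c$ denote positive constants depending only on $p$ and $\nu$.

Let $d$ be any prox-function. Subtracting an affine function does not change the method, so we assume $d(0)=0$ and $d'(0)=0$. We put
\[
\Omega=2+\max_{\|x\|_p\le1/2}\|d'(x)\|_q .
\]

Both examples use the same mechanism. We find a plane in which the iterate barely responds to the gradient, and place a large component of the gradient there. A much smaller force moves the iterate in other directions. This motion rotates the large component before its effect can accumulate.

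\subsection{Dual Variables}
Let $\Phi(z)=\max_{x\in X}\{\la z,x\ra-d(x)\}$, and let $x(z)=\nabla\Phi(z)$ be the maximizer. Strong convexity gives
\begin{equation}\label{eq:mono}
\|x(z)-x(z')\|_p^2\le\la z-z',x(z)-x(z')\ra,\qquad \|x(z)-x(z')\|_p\le\|z-z'\|_q .
\end{equation}
If $x(z)$ is interior to $X$, then $d'(x(z))=z$, and the trial point from $x(z)$ is $x(z-\tg/M)$. Also,
\begin{equation}\label{eq:gap}
G(x)=\la\nabla f(x),x\ra+\|\nabla f(x)\|_q\ge\tfrac12\|\nabla f(x)\|_\infty\qquad\text{if }\|x\|_p\le\tfrac12 .
\end{equation}
Fix $\kappa\ge1$ and identify $\R^\kappa$ with the span of $e_1,\dots,e_\kappa$. We write $s$ for the projection of $x$ onto $\R^\kappa$, and $s(z)$ for that of $x(z)$.

\begin{Lm}\label{Lm:int}
Let $v$ vanish on the first $\kappa$ coordinates, with $\|v\|_q\le1/8$. For every $s\in\R^\kappa$ with $\|s\|_p\le1/(32\Omega)$ there is $a\in\R^\kappa$ with $s(a+v)=s$. Every such $a$ satisfies $\|x(a+v)\|_p<1/2$ and $\|a\|_\infty\le\Omega$.
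\end{Lm}
\begin{proof}
Let $x$ minimize $d-\la v,\cdot\ra$ over the points of $X$ with projection $s$. Comparison with the point $s$ itself gives $\frac12\|x\|_p^2-\frac18\|x\|_p\le d(s)\le\frac1{32}$, so $\|x\|_p<1/2$. Thus $d'(x)=a+v$ for some $a\in\R^\kappa$. Conversely, if $s(a+v)=s$, then $x(a+v)$ is this minimizer, and so $a+v=d'(x)$.
\end{proof}

The next lemma provides the plane. Its use of Ramsey's theorem follows the construction of spreading models in Banach space theory \cite{BS}.

\begin{Lm}\label{Lm:stiff}
Let $R\ge1$ and $0<\sigma<1$. There is $n_0=n_0(p,\kappa,R,\sigma)$, which we may take nondecreasing in $R$ and $1/\sigma$, with the following property. For $n\ge n_0$ and every prox-function, there are a plane $\Pi=\operatorname{span}(e_{i_1},e_{i_2})$ with $i_1,i_2>\kappa$ and a vector $\bar z$ vanishing on the first $\kappa$ coordinates such that
\[
\|\bar z+\zeta\|_q\le\tfrac18,\qquad|y(\bar z+a+\zeta)|\le\sigma
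\]
for all $a\in[-R,R]^\kappa$ and all $\zeta\in\Pi$ with $|\zeta|\le\sigma^{p-1}/1250$. Here $y(z)$ is the projection of $x(z)$ onto $\Pi$.

For $p=1$ one can take $n_0=(CR/\sigma)^{\kappa+3}$. For permutation-invariant $d$, it suffices that $n\ge\kappa+C\sigma^{-p}$.
\end{Lm}
\begin{proof}
Put $m=\lceil(36/\sigma)^p\rceil$, $\theta=m^{-1/p}$ and $\lambda=\frac18(m+2)^{-1/q}$. Call an index $i$ \emph{small at $z$} if $|\partial_i\Phi(z)|\le\theta$. Since $\|\nabla\Phi\|_p\le1$, fewer than $m$ indices fail to be small at any $z$.

To each set of indices $\kappa<j_1<\dots<j_{m+2}$ attach the function $(a,\xi)\mapsto\Phi(a+\sum_i\xi_ie_{j_i})$ on $[-R,R]^\kappa\times[0,\lambda]^{m+2}$. These functions are $1$-Lipschitz and vanish at the origin. They can therefore be split into classes of uniform diameter at most $\lambda\theta$, with the number of classes independent of $n$ and $d$. By Ramsey's theorem, for large $n$ there is a set $I$ of $2m+2$ indices all of whose $(m+2)$-subsets lie in one class. If $d$ is permutation-invariant, any $I$ will do.

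Let $I_0$ consist of the first $m$ elements of $I$, and let $i_1<i_2$ be the next two. Fix $a$ and put
\[
Q(\xi)=\Phi(a+\lambda\mathbf 1_{I_0}+\xi_1e_{i_1}+\xi_2e_{i_2}),\qquad\xi\in[0,\lambda]^2 .
\]
At least two indices of $I\setminus I_0$ are small at $a+\lambda\mathbf 1_{I_0}$. Using them in place of $i_1,i_2$ changes $Q$ by at most $\lambda\theta$. By convexity, $Q(\xi)\ge Q(0)-3\lambda\theta$.

Next, let $\xi$ be a vertex of the square with $j$ non-zero entries. Then $Q(\xi)=\Phi(a+\lambda\mathbf 1_{I_1})$ for a set $I_1$ of size $m+j$. Delete from $I_1$ some $j$ indices that are small at this point, and call the remaining set $I_2$. By convexity and the choice of $I$,
\[
Q(\xi)\le\Phi(a+\lambda\mathbf 1_{I_2})+2\lambda\theta\le Q(0)+3\lambda\theta .
\]
For the last inequality, we complete both $I_2$ and $I_0$ by the last two elements of $I$.

Thus $|Q-Q(0)|\le3\lambda\theta$ on the whole square. On $[\lambda/4,3\lambda/4]^2$, both partial derivatives of the convex function $Q$ are then at most $24\theta$ in absolute value, so $|\nabla Q|\le\sigma$. Take $\bar z=\lambda\mathbf 1_{I_0}+\frac\lambda2(e_{i_1}+e_{i_2})$. Since $m+2\le(39/\sigma)^p$, we have $\lambda/4\ge\sigma^{p-1}/1250$, as required.

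It remains to bound $n_0$ for $p=1$. Take $\sigma/2$-nets $\mathcal A$ of $[-R,R]^\kappa$ in $\|\cdot\|_\infty$ and $\mathcal Z$ of $[-1/8,1/8]$. Form $n'=\lfloor(n-\kappa)/2\rfloor$ disjoint pairs of indices above $\kappa$, and let $v$ be uniform in $\mathcal Z^{n-\kappa}$. For some pair, the corresponding projection satisfies $\mathbb E\sum_{a\in\mathcal A}\|y(a+v)\|_1\le|\mathcal A|/n'$. Fix the coordinates of $v$ outside this pair so that the conditional expectation is no larger. They form $\bar z$. At all net points we then have $\|y\|_1\le|\mathcal A||\mathcal Z|^2/n'\le\sigma/2$, and \eqref{eq:mono} gives the bound at the other points.
\end{proof}

Given $\eta_0\in(0,1)$ and $P\ge80$, both examples use the parameters
\begin{equation}\label{eq:par}
\sigma=\eta_0^{\frac{2}{2-p+p\nu}},\quad\mu=\frac{\eta_0}\sigma,\quad g=\frac{\sigma^{p/2}}{200},\quad T=\frac g\sigma,\quad\omega=Pg,\quad\rho=30gT .
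\end{equation}
They satisfy
\begin{equation}\label{eq:par2}
\rho\le\frac{\sigma^{p-1}}{1250},\qquad\mu g=\frac{\eta_0^\alpha}{200},\qquad\mu g^{1-\nu}\le1,\qquad\mu=(\eta_0^\alpha)^{-\frac{1-\nu}\nu}.
\end{equation}
In particular, $\mu\le M_\delta$ if $\eta_0^\alpha\ge\eta$. We take $\Pi$ and $\bar z$ from Lemma~\ref{Lm:stiff} with $R=\Omega$, and write $y$ for the projection of $x$ onto $\Pi$.

Fix a smooth even function $b:\R\to[0,1]$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-\frac34,\frac34)$. In the plane $\Pi$, put
\[
v(\vartheta)=(\cos\vartheta,\sin\vartheta),\qquad\chi(y)=b(|y|/\omega)\,y .
\]
Then $\chi(y)=y$ for $|y|\le\omega/2$, and $|\chi|\le\omega$, $\|D\chi\|\le C$, $\|D^2\chi\|\le C/\omega$. To check \eqref{eq:hold}, we use that a vector field $Z$ bounded by $m_0$ and with Lipschitz constant $m_1$, both in the Euclidean norm, satisfies
\begin{equation}\label{eq:interp}
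\|Z(x)-Z(x')\|_q\le(2m_0)^{1-\nu}m_1^\nu\|x-x'\|_p^\nu .
\end{equation}

\subsection{Inexact Oracle}
\begin{Th}\label{Th:floor}
Let $d$ be a prox-function on $B_p^n$, $1\le p<2$, and let $\eta\le\Omega^{-C}$ and $n\ge n_1(p,\nu,\eta)$. Consider either line search with $L_0\ge M_\delta$ or fixed steps with $M_k\ge M_\delta$. There are $f\in\mathcal F$, a point $x_0$ and a $\delta$-oracle with exact function values such that
\[
\|x_k\|_p\le\tfrac12\quad\text{and}\quad G(x_k)\ge c\,\Omega^{-2}\eta^\alpha\qquad\text{for all }k\ge0 .
\]
If $p=1$ or $d$ is permutation-invariant, then $n\ge\eta^{-C}$ suffices.
\end{Th}
\begin{proof}
Take $\kappa=1$, a large constant $P$, $\eta_0=\eta/(10^3P\Omega^2)$ and $r=1/(64\Omega)$. Note that $\mu g\sigma=\eta_0^{1+\alpha/\nu}/200$ and $\delta=\eta^{1+1/\nu}$. Since $p<2$ and $\alpha<1$, the assumption on $\eta$ ensures
\[
T\ge3,\qquad\pi\omega\le r,\qquad\eta_0^\alpha\ge\eta,\qquad\mu g\sigma\ge\delta .
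\]
In particular $1/\sigma\le\eta^{-C}$, and the claims on $n$ follow from Lemma~\ref{Lm:stiff}. Put
\[
f(x)=\mu g\,\la v(s/\omega),\chi(y)\ra .
\]
Then $|f|\le\mu g\omega\le1/2$, $|\nabla f|\le C\mu g$ and $\|\nabla^2f\|\le C\mu/P$. By \eqref{eq:par2} and \eqref{eq:interp}, $f\in\mathcal F$ if $P$ is large.

\emph{Good states.} For $s\in[-r,r]$, Lemma~\ref{Lm:int} gives $a(s)\in[-\Omega,\Omega]$ with $s(\bar z+a(s))=s$. The function $a(s)$ is increasing. Hence there is an interval $[s_-,s_+]\subseteq[-r,r]$ of length $2\pi\omega$ such that $a_\pm=a(s_\pm)$ satisfy
\[
a_+-a_-\le4\pi\Omega\omega/r\le900\,\Omega^2\omega .
\]
Call a state $(a,\zeta)$ \emph{good} if $a\in[a_-,a_+]$, $\zeta\in\Pi$ and $|\zeta|\le\rho$. It represents the point $x(\bar z+a+\zeta)$. In a good state $|y|\le\sigma$, and \eqref{eq:mono} gives
\begin{equation}\label{eq:shift}
|s(\bar z+a+\zeta)-s(\bar z+a)|\le\sqrt{2\rho\sigma}=\sqrt{60}\,g\le\omega/10 .
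\end{equation}
Thus $|s|\le2r$, and $\|x\|_p<1/2$ by Lemma~\ref{Lm:int}. The $\Pi$-component of $\nabla f$ equals $\mu g\,v(s/\omega)$. By \eqref{eq:gap}, $G\ge\mu g/3\ge c\,\Omega^{-2}\eta^\alpha$. We start at $(a_-,0)$ and show that the oracle can keep the state good.

\emph{The oracle.} It returns $\tg=\mu(g\,v(s/\omega)-\lambda e_1)$, where $|\lambda|\le(a_+-a_-)/T\le900P\Omega^2\sigma$. Since $|\partial_sf|\le\mu\sigma$ in a good state, the error is at most $10^3P\Omega^2\mu\sigma=\eta$. Call $\gamma=\mu/M$ the \emph{length} of a trial. The trial state is
\[
(a+\gamma\lambda,\ \zeta-\gamma g\,v(s/\omega)).
\]
The first trial, and every fixed step, has length at most $1$.

Assume for the moment that all accepted steps have length at most $T$. Divide the run into phases, ending a phase as soon as its total length $\Gamma$ reaches $10T$. Then $\Gamma\le11T$. At the beginning of a phase, choose $s^*\in[s_-,s_+]$ with $\zeta=|\zeta|\,v(s^*/\omega)$. On trials of length at most $T$, the oracle moves $a$ towards $a(s^*)$ as far as allowed, without passing it.

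The steps that begin with $a\ne a(s^*)$ have total length at most $2T$. On the others, $|v(s/\omega)-v(s^*/\omega)|\le1/10$ by \eqref{eq:shift}. If $|\zeta|\le17gT$ at the beginning of the phase, its norm at the end is therefore at most
\[
\big||\zeta|-g\Gamma\big|+4gT+g\Gamma/10\le17gT .
\]
Inside a phase, $|\zeta|\le28gT$. So all iterates are good, and so is every trial state of length at most $2T$ that keeps $a$ in $[a_-,a_+]$.

\emph{Long trials.} The line search at most doubles the last accepted length. It thus remains to make the trials of length $\gamma\in(T,2T]$ fail. On such a trial, the oracle can send $a$ to either of $a_\pm$. By \eqref{eq:shift}, one of these choices gives $\|w-x_k\|_p\ge\pi\omega-\omega/5\ge2\omega$. Then \eqref{eq:mono} yields
\[
\la\tg,w-x_k\ra+\frac M2\|w-x_k\|_p^2+\delta'\le-\frac M2\|w-x_k\|_p^2+4\delta\le-(P^2-4)\mu g\sigma .
\]
Both states are good, so $f(w)-f(x_k)\ge-2\mu g\sigma$. Hence \eqref{eq:test} fails.
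\end{proof}

In this run, the trial parameters stay above $\mu/(2T)$. The theorem therefore applies to Algorithm~1 of \cite{D} itself, with $\delta_u=\delta$, $L_0\ge M_\delta$ and any sufficiently small $\varepsilon$.

\subsection{Exact Oracle}
With an exact oracle, the small force has to come from $f$. We obtain it from a long valley with a small slope, a device familiar from \cite{V}. The difficulty is that the speed along the valley depends on the arbitrary function $d$. We use Brouwer's theorem to tune the slope so that the rotating component of the gradient cancels.

\begin{Th}\label{Th:rate}
Let $d$ be a prox-function on $B_p^n$, $1\le p<2$, and let $N\ge\Omega^C$ and $n\ge n_2(p,\nu,N)$. Fix any numbers $M_k\ge M_{1/N}=N^{\frac{1-\nu}{1+\nu}}$. There are $f\in\mathcal F$ and $x_0$ such that the method with these fixed steps and the exact oracle satisfies
\[
\|x_k\|_p\le\tfrac12\quad\text{and}\quad G(x_k)\ge(\Omega\ln N)^{-C}N^{-\frac{\alpha\nu}{1+\nu}},\qquad0\le k\le N .
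\]
For $p=1$, it suffices that $n\ge\exp(C\ln^2N)$. For permutation-invariant $d$, it suffices that $n\ge N^C$.
\end{Th}
\begin{proof}
Put
\[
\eta=N^{-\frac\nu{1+\nu}},\quad\ell=\lceil\log_2N\rceil+5,\quad\kappa=2\ell,\quad K=\ell\Omega,\quad P=K^{C_0},\quad\eta_0=\eta/P^2 .
\]
We write $a\lesssim a'$ if $a\le K^Ca'$ with $C$ independent of $C_0$. We take $C_0$ so large that each quantity below that is $\lesssim P^{-\nu}$ is smaller than the constant with which it is compared. Then we take the exponent in the assumption $N\ge\Omega^C$ so large that
\[
P^2\le1/\eta,\qquad\eta\le\eta_0^\alpha\le1/P,\qquad T\ge3,\qquad\omega\le1/4 .
\]
Since $\eta_0\ge\eta^2$, we have $\ln T\lesssim1$, and the claims on $n$ follow from Lemma~\ref{Lm:stiff}. The lengths $\gamma_k=\mu/M_k$ satisfy $\gamma_k\le1$ and $\sum_{k<N}\gamma_k\le\Gamma:=\mu/\eta^2$.

\emph{Step 1. The valley.} Identify $\R^\kappa$ with $\mathbb C^\ell$. For $|t|<2^{\ell-1}$ and $u\in\R\times\mathbb C^{\ell-1}$, $|u|<1$, put
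\[
\Psi(t,u)_j=\frac1{128K}\exp(\mathrm i\,2^{1-j}t+u_j),\qquad j=1,\dots,\ell .
\]
This map is injective. Indeed, suppose $\Psi(t,u)=\Psi(t',u')$. The first coordinate gives $t-t'\in2\pi\mathbb Z$. If $t\ne t'$, then $2^{1-j}(t-t')$ is an odd multiple of $\pi$ for some $j\le\ell$, which contradicts $|u_j-u_j'|<2$. So $t=t'$, and then $u=u'$.

We have $\|\Psi\|_p\le1/(32\Omega)$ and $\|D\Psi\|\le1$. Locally, $(t,u)$ is an affine function of the logarithms of the $s_j$. Hence the first two derivatives of $\Psi^{-1}$ are bounded by $B=CK^2\ge1$. Put
\[
A=10^6KB^4,\qquad W=\lceil2\Gamma/T\rceil+3,\qquad J=4(W\omega+A).
\]
Then $W\omega\le1+2/(P\eta)$ and $A\le P\le N$, so $J\le16N\le2^{\ell-1}$. On the open set $U=\Psi(\{|t|<J,\ |u|<1\})$ define $\tau(s)=t-A|u|^2$. It satisfies
\begin{equation}\label{eq:tau}
\max\{1,2A|u|\}\le|\nabla\tau|\lesssim1,\qquad\|\nabla^2\tau\|\le5AB^2 .
\end{equation}
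By the bound on $D\Psi^{-1}$, the set $U$ contains the ball of radius $1/(4B)$ around each of its points with $|t|\le J/2$ and $|u|\le1/2$.

\emph{Step 2. A family of functions.} For $m=0,\dots,W$ put
\[
\pi_m(\tau)=\frac{T^{\,b(\tau/\omega-m)}-1}{T-1},\qquad v_m=v(\pi m/2).
\]
Thus $\pi_m=1$ for $|\tau/\omega-m|\le1/2$ and $\pi_m=0$ for $|\tau/\omega-m|\ge3/4$. For $\xi\in[0,2]^{W+1}$ let $\xi_m'=\min\{\xi_m,1\}$ and $\xi_m''=\min\{2-\xi_m,1\}$. Define $\phi$ and $\beta$ by
\[
\phi(0)=0,\qquad\phi'=\sigma+g\sum_m\xi_m'\pi_m,\qquad\beta=g\sum_m\xi_m''\pi_mv_m ,
\]
and, for $s\in U$, put
\[
F(x)=-\phi(\tau(s))+\la\beta(\tau(s)),\chi(y)\ra .
\]
We have $|\pi_m'|\lesssim(\pi_m+\frac1{T-1})/\omega$ and $g/(T-1)\le2\sigma$, and at most two of the supports overlap. Therefore
\begin{equation}\label{eq:der}
\sigma\le\phi'\le3g,\quad|\phi''|\lesssim\frac{\phi'}\omega,\quad|\beta|\le2g,\quad|\beta'|\lesssim\frac1P,\quad|\beta''|\lesssim\frac1{P\omega}.
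\end{equation}
By the chain rule, $|\nabla F|\lesssim g$ and $\|\nabla^2F\|\lesssim1/P$. In particular, $\|\nabla^2F\|\le1$.

\emph{Step 3. Choice of $\xi$.} We define a damped run $x_k=x(z_k)$, where $z_k=\bar z+a_k+\zeta_k$ with $a_k\in\R^\kappa$ and $\zeta_k\in\Pi$. We write $s_k,y_k,t_k,u_k,\tau_k$ for the values at $x_k$. Take $\zeta_0=0$, and take $a_0$ from Lemma~\ref{Lm:int} so that $s_0=\Psi(0,0)$. Put
\[
R_k=\max\Big\{|u_k|,\frac{|t_k|}J,\frac{|\zeta_k|}\rho\Big\},\qquad\hat\gamma_k=b(2R_k)\gamma_k,\qquad z_{k+1}=z_k-\hat\gamma_k\nabla F(x_k).
\]
We check by induction that $s_k\in U$ and $R_k\le1/2$. Given this for $k$, Lemmas~\ref{Lm:int} and~\ref{Lm:stiff} yield
\begin{equation}\label{eq:inv}
\|x_k\|_p<1/2,\qquad\|a_k\|_\infty\le\Omega,\qquad|y_k|\le\sigma .
\end{equation}
If $R_k\ge3/8$, the point does not move. Otherwise $|x_{k+1}-x_k|\lesssim g\le1/P$. So $(t,u)$ changes by at most $1/40$, and $\zeta$ changes by at most $2g\le\rho/8$. This completes the induction.

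The numbers $O_m=\sum_{k<N}\hat\gamma_k\pi_m(\tau_k)$ depend continuously on $\xi$. Consider the map that replaces each $\xi_m$ by the projection of $\xi_m+\xi_m''O_m-T$ onto $[0,2]$. By Brouwer's theorem, it has a fixed point, which we use from now on. No coordinate equals $2$, since there $\xi_m''=0$. Hence
\begin{equation}\label{eq:fix}
\xi_m''O_m\le T\ \text{ for all }m,\qquad\xi_m''O_m=T\ \text{ if }\xi_m>0 .
\end{equation}
In Steps 4--7 we show that $R_k\le1/4$ for all $k\le N$, so that no damping occurs.

\emph{Step 4. Monotonicity.} By \eqref{eq:mono} and $\hat\gamma_k\|\nabla^2F\|\le1$, the values $F(x_k)$ do not increase, and
\[
|x_{k+1}-x_k|^2\le2\hat\gamma_k(F(x_k)-F(x_{k+1})).
\]
So $\htau_k=\phi^{-1}(-F(x_k))$ is nondecreasing. Since $|\la\beta(\tau_k),y_k\ra|\le2g\sigma$ and $\phi'\ge\sigma$, we have $|\htau_k-\tau_k|\le2g$. Therefore $\tau_k,\tau_{k+1},\htau_k,\htau_{k+1}$ lie in an interval of length $\lesssim\omega/P$. This length is at most $\omega/100$, and by \eqref{eq:der} the function $\phi'$ varies on the interval by a factor of at most $2$.

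Put $\theta_k=\hat\gamma_k\phi'(\tau_k)$. Then $|x_{k+1}-x_k|^2\le4\theta_k(\htau_{k+1}-\htau_k)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big(\sum_{k=j}^{l-1}|x_{k+1}-x_k|\Big)^2\le4(\htau_l-\htau_j)\sum_{k=j}^{l-1}\theta_k .
\end{equation}
Also, \eqref{eq:der} and \eqref{eq:inv} give
\begin{equation}\label{eq:grad}
\nabla F(x_k)=-\lambda_k\nabla\tau(s_k)+\beta(\tau_k),\qquad\lambda_k=\phi'(\tau_k)-\la\beta'(\tau_k),y_k\ra\ge\tfrac12\phi'(\tau_k).
\end{equation}

\emph{Step 5. Bound for $t_k$.} Call $m\in\{1,\dots,W\}$ \emph{passed} if $\htau_N\ge(m+1)\omega$. We claim that $\xi_m''O_m=T$ for every passed $m$.

Otherwise $\xi_m=0$ and $O_m\le T$, by \eqref{eq:fix}. Let $j$ and $l$ be the first indices at which $\htau$ reaches $(m-\frac18)\omega$ and $(m+\frac18)\omega$, respectively. For $j\le k<l$ we have $|\tau_k/\omega-m|\le1/4$, so $\pi_m(\tau_k)=1$ and $\phi'(\tau_k)=\sigma$. Hence $\sum_{k=j}^{l-1}\theta_k\le\sigma T=g$. On the other hand, $\tau_l-\tau_j\ge\omega/5$ and $\htau_l-\htau_j\le\omega$. Now \eqref{eq:tau} and \eqref{eq:cs} give $\omega^2\lesssim\omega g=\omega^2/P$, a contradiction.

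Since $\sum_mO_m\le2\Gamma$, at most $2\Gamma/T<W-2$ indices are passed. Therefore $\htau_N<(W-1)\omega$, and
\begin{equation}\label{eq:range}
-\omega/2\le\tau_k\le W\omega,\qquad|t_k|\le W\omega+A=J/4 .
\end{equation}

\emph{Step 6. Bound for $\zeta_l$.} By \eqref{eq:grad},
\[
\zeta_l=-g\sum_mv_m\,\xi_m''\sum_{k<l}\hat\gamma_k\pi_m(\tau_k).
\]
If $1\le m\le\htau_l/\omega-1$, then $m$ is passed and $\pi_m(\tau_k)=0$ for $k\ge l$. Its term is exactly $-gTv_m$. A sum of consecutive vectors $v_m$ has norm at most $\sqrt2$. The terms with $m\ge\htau_l/\omega+1$ vanish. At most three terms remain, each of norm at most $gT$ by \eqref{eq:fix}. Thus $|\zeta_l|\le5gT\le\rho/4$.

\emph{Step 7. Bound for $u_k$.} Let $j<N$, and suppose $|\nabla\tau(s_j)|\ge Y$, where $1\le Y\le A/4$. Put $r=Y/(10AB^2)$. Let $l$ be the first index after $j$ with $|s_l-s_j|\ge r$; we call it the \emph{exit}. If there is no exit, let $l=N$.

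For $j\le k<l$, the component of $\nabla\tau(s_k)$ along $\nabla\tau(s_j)$ is at least $Y/2$, by \eqref{eq:tau}. By \eqref{eq:inv}, $|a_l-a_j|\le3K$. So \eqref{eq:grad} and \eqref{eq:cs} give
\begin{equation}\label{eq:exit}
\sum_{k=j}^{l-1}\theta_k\le\frac{12K}Y,\qquad\text{and}\qquad\htau_l-\htau_j\ge\frac{r^2Y}{48K}\ \text{ if $l$ is an exit}.
\end{equation}

If $|u_j|\ge1/8$, we may take $Y=A/4$, so that $r=1/(40B^2)$. Then $(t_k,u_k)$ stays within $1/20$ of $(t_j,u_j)$ for $j\le k\le l$. At an exit, the choice of $A$ gives $\htau_l-\htau_j\ge3$. Hence $\tau_l-\tau_j\ge1>t_l-t_j$, which means $|u_l|<|u_j|$.

Starting from $j=0$, pass from $j$ to $j+1$ if $|u_j|<1/8$, and to the exit otherwise. At all indices reached in this way, $|u_j|\le1/8+1/40$. Consequently $|u_k|\le1/5$ for all $k\le N$. We have proved that $\hat\gamma_k=\gamma_k$.

\emph{Step 8. The objective.} Split the run at successive exits with $Y=1$. By \eqref{eq:exit}, there are $\lesssim1+W\omega$ pieces, and so $\sum_k\theta_k\lesssim1+W\omega$. By \eqref{eq:fix}, we also have $\sum_k\theta_k\ge g\sum_m\xi_m'O_m\ge gT\sum_m\xi_m'$. Since $\omega/T=P\sigma$, everywhere on $U$
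\[
\mu|\phi(\tau)|\le\mu\sigma(J+A)+2\mu g\omega\sum_m\xi_m'\lesssim P\eta_0(1+W\omega)\lesssim\frac1P .
\]
As $\mu g\le1/P$, it follows that $\mu|F|\lesssim1/P$.

Put $\Theta(s)=b(|u|)\,b(t/J)$, which has compact support in $U$. Define $f=\mu\Theta F$ for $s\in U$ and $f=0$ elsewhere. Then
\[
\nabla f=\mu\Theta\nabla F+\mu F\nabla\Theta .
\]
The first field has size $\lesssim\mu g$ and Lipschitz constant $\lesssim\mu/P$. For the second, both quantities are $\lesssim1/P$. By \eqref{eq:par2} and \eqref{eq:interp}, the H\"older constant of $\nabla f$ is $\lesssim P^{-\nu}$. Hence $f\in\mathcal F$. Near each $x_k$ we have $f=\mu F$, so $z_{k+1}=z_k-\nabla f(x_k)/M_k$. Thus $(x_k)$ is the run of the method on $f$.

Finally, by \eqref{eq:range}, for each $k$ there is $m$ with $\pi_m(\tau_k)=1$. If $\xi_m\le1$, then $\la\beta(\tau_k),v_m\ra=g$, because $v_{m\pm1}$ are orthogonal to $v_m$. If $\xi_m>1$, then $\lambda_k\ge g/2$. In both cases, \eqref{eq:tau} and \eqref{eq:grad} give $\|\nabla F(x_k)\|_\infty\ge g/(2\sqrt\kappa)$. By \eqref{eq:gap} and \eqref{eq:par2}, $G(x_k)\ge\eta^\alpha/(800P^2\sqrt\kappa)$.
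\end{proof}

We now deduce that $\alpha$ is the best exponent in a bound that is essentially independent of the dimension.

\begin{Cor}\label{Cor}
Let $d_n$ be prox-functions on $B_p^n$, $1\le p<2$. Let the numbers $C_n$ be bounded if $p>1$, and bounded by a power of $\ln n$ if $p=1$. Suppose that one of the following holds for all large $n$, all $f\in\mathcal F$ and all $x_0$.
\begin{enumerate}
\item For every $N$, the method with the exact oracle and some fixed steps $M_k\ge M_{1/N}$, depending only on $n$ and $N$, gives $\min_{k\le N}G(x_k)\le C_nN^{-\alpha'\nu/(1+\nu)}$.
\item We have $\Omega(d_n)\le C_n$ and, for every $\delta$ and every $\delta$-oracle, line search with $L_0=M_\delta$ gives $\inf_kG(x_k)\le C_n\eta^{\alpha'}$.
\end{enumerate}
Then $\alpha'\le\alpha$. The setups of Section~\ref{S:setup} have both properties with $\alpha'=\alpha$.
\end{Cor}
\begin{proof}
The last statement follows from Theorem~\ref{Th:up}. Assume $\alpha'>0$. We first show that property~1 bounds $\Omega$. It guarantees $\min_{k\le N_1}G(x_k)\le1/8$ for some $N_1$ polynomial in $C_n$. Take $x_0=0$ and $f=-\frac12\la v,\cdot\ra$ with $\|v\|_q=1$. Then $\la v,x_k\ra\ge3/4$ for some $k\le N_1$.

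Since $M_k\ge1$, inequality \eqref{eq:prox} and the three-point identity give $V[x_k](u)\le d(u)+k$ for all $u\in X$. Taking $u=-x_k$ and using $\la d'(x_k),x_k\ra\ge d(x_k)$, we get $d(x_k)\le k$. As $v$ is arbitrary, the closed convex set $\{d\le N_1\}$ contains $\frac34X$. Since $d\ge0$, this implies $\Omega\le2+4N_1$.

In both cases, therefore, $\Omega$ is at most polynomial in $C_n$. Now apply Theorem~\ref{Th:rate} or Theorem~\ref{Th:floor} and let $\eta\to0$, where $\eta=N^{-\nu/(1+\nu)}$ in the first case. For $p>1$, take any sufficiently large $n$. For $p=1$, take $n=\lceil\exp(\ln^3(1/\eta))\rceil$. We obtain $\eta^{\alpha}\le(\ln(1/\eta))^{O(1)}\eta^{\alpha'}$, whence $\alpha'\le\alpha$.
\end{proof}

\section*{Conclusion}
The smoothness assumption on the prox-function in \cite{D} can be dropped for the standard $\ell_p$-setups. The price is that the Euclidean bound for the best iterate is raised to the power $\alpha$ from \eqref{eq:alpha}. Under the conditions of Corollary~\ref{Cor}, no other prox-function gives a better exponent. For example, on the $\ell_1$-ball with Lipschitz gradient, the error floor is $\sqrt\eta$ and the rate is $N^{-1/4}$, up to logarithms.

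Three questions are left open. Theorem~\ref{Th:rate} does not cover line search with increasing steps, for which we prove only the error floor. The starting point in our examples is chosen together with the objective and need not be the minimizer of $d$. For $p>1$ and $d$ without symmetry, the dimension comes from Ramsey's theorem, and we do not know whether a polynomial dimension is enough.

\end{document}
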